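\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cgst}{\textsc{congest}\xspace}
\newcommand{\local}{\textsc{local}\xspace}
\newcommand{\kc}{$k$-center\xspace}
\newcommand{\dist}{\textnormal{d}}
\newcommand{\opt}{\textnormal{OPT}_k}

\title{Approximation Thresholds for Distributed $k$-Center Clustering\\ in Unweighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $k$-center problem when an unweighted graph serves both as the communication network and as the metric. For every fixed even $k\ge 8$ and every fixed ratio $\alpha>1$ other than $2k$, we determine the round complexity of $\alpha$-approximation in the \cgst model up to a constant factor. It is $\Theta(n^2/\log^2 n)$ for $\alpha<5/3$, it is $\Theta(n^{2-2/(k-2)}/\log n)$ for $5/3\le\alpha<2$, it is $\Theta(n)$ for $2\le\alpha<2k$, and it is $O(1)$ for $\alpha>2k$. The algorithms are deterministic and the lower bounds allow randomization.

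Biabani and Paz proved that ratios below $4/3$ require $\Omega(n/(k^2\log^2 n))$ rounds. We raise this bound to $\Omega(n^2/\log^2 n)$ for all $2\le k\le n/20$, and raise the ratio to $7/5$ for $k\in\{2,3\}$ and to $5/3$ for $k\ge4$. For fixed $k$, we also extend their linear lower bound in the \local model from ratios below $k-1$ to all constant ratios below $2k$, which matches their algorithm.

\medskip\noindent\textbf{keywords:} $k$-Center clustering; Distributed graph algorithms; Hardness of approximation; Edge connectivity
\end{abstract}

\section{Introduction}

\subsection{Distributed $k$-Center}
A network that has to place $k$ servers, and wants every node to be close to one of them, faces an instance of the \kc problem on its own shortest-path metric. Biabani and Paz~\cite{BP24} were the first to ask how many rounds this takes in the \local and \cgst models. In the \cgst model, they gave a $2$-approximation in $O(kD)$ rounds, where $D$ is the diameter, and proved that ratios below $4/3$ need $\Omega(n/(k^2\log^2 n))$ rounds even when $D$ is constant. In the \local model, they gave a $(2+\epsilon)k$-approximation in $O(k/\epsilon)$ rounds, and proved for constant $k$ that deterministic algorithms need linear time to beat the ratio $k-1$.

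These results leave large gaps. For a constant number of centers and a ratio below $2$, they do not tell whether the \cgst complexity is close to $n$, as it is for computing distances, or close to $n^2$, the cost of learning the whole graph. They also leave a factor of about two between the ratios that can be achieved locally and those that cannot.

We show that the complexity is a step function of the ratio. One step occurs at $5/3$, a value that does not appear in the earlier distributed bounds for this problem.

\subsection{Our Results and Techniques}
All our graphs are connected and unweighted, identifiers are taken from $\{1,\dots,n\}$, and local computation is free. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix an even integer $k\ge8$ and a real $\alpha>1$ with $\alpha\ne2k$. The worst-case round complexity of $\alpha$-approximate \kc on $n$-node graphs in the \cgst model, for deterministic and randomized algorithms alike, is
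\[
\begin{array}{ll}
\Theta(n^2/\log^2 n) & \text{if } 1<\alpha<5/3,\\[2pt]
\Theta(n^{2-2/(k-2)}/\log n)\quad & \text{if } 5/3\le\alpha<2,\\[2pt]
\Theta(n) & \text{if } 2\le\alpha<2k,\\[2pt]
O(1) & \text{if } \alpha>2k.
\end{array}
\]
The first two lower bounds hold on graphs of constant diameter.
\end{theorem}

The first line combines Theorems~\ref{thm:lb53} and~\ref{thm:eps}, and the second combines Theorems~\ref{thm:alg53} and~\ref{thm:lb2}. The third combines Theorem~\ref{thm:local} with the $O(kD)$-round algorithm of~\cite{BP24}. The fourth, Lemma~\ref{lem:const}, is a direct consequence of~\cite{BP24}.

All lines but the second hold for every fixed $k\ge4$. For odd $k\ge7$ our bounds for the second line do not meet: they are $\Omega(n^{2-2/(k-3)}/\log n)$ and $O(n^{2-2/(k-2)}/\log n)$. We also leave open the single ratio $\alpha=2k$, and a factor of $\log n$ for exact solutions.

\subsubsection*{The \local Model}
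In Section~\ref{sec:local} we prove that for fixed $k$, every constant ratio below $2k$ needs $\Omega(n)$ rounds. This holds on trees, for randomized algorithms, and when any constant number of additional centers is allowed. An algorithm that opens few centers must leave some leg of a many-legged spider empty, and the distant nodes of that leg cannot tell whether the other legs exist.

\subsubsection*{Algorithms in the \cgst Model}
In Section~\ref{sec:alg} we give a $5/3$-approximation that takes $O(n^{2-2/(k-2)}/\log n)$ rounds for fixed $k\ge7$, and $O(n^{3/2}\log n)$ rounds for $2\le k\le6$. An additive spanner handles all instances of optimal radius at least $3$. For radii $1$ and $2$ we play two facts against each other. Nodes that are joined by $\lambda$ edge-disjoint paths can exchange data at $\lambda$ times the usual rate. On the other hand, a center whose ball crosses a cut of fewer than $\lambda$ edges can be moved onto the cut, where there are only $O(\lambda)$ positions for it. We show that $O(k)$ cuts suffice and that at most $k-2$ positions have to be enumerated jointly. By processing the cuts in order of size, we can send every resulting table at a rate proportional to the size of its cut.

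In Section~\ref{sec:eps} we use the same tools with $\lambda=\Theta(\log n)$ to get a $(1+\epsilon)$-approximation in $O(n^2/\log^2n)$ rounds, for fixed $k$ and $\epsilon$.

\subsubsection*{Lower Bounds in the \cgst Model}
Section~\ref{sec:lb} contains reductions from disjointness on $\Theta(n^2)$ bits; Table~\ref{tab:lb} compares them with earlier work. They improve both the ratio and the time in the lower bound of~\cite{BP24} for every $2\le k\le n/20$. No superlinear bound holds for $k=1$, as all distances can be computed in $O(n)$ rounds~\cite{HW12}.

The difficulty in obtaining a gap is that a dense graph offers many shortcuts to a center placed in an unintended position. We attach several copies of one gadget to the intended positions, so that some copy contains no center and can be served only in the intended way.

\begin{table}[tb]
\centering
\caption{Randomized \cgst lower bounds on graphs of constant diameter}\label{tab:lb}
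\smallskip
\begin{tabular}{llll}\hline
Ratio below & Number of centers & Rounds & Reference\\\hline
$4/3$ & $k\ge1$ & $\Omega(n/(k^2\log^2n))$ & \cite{BP24}\\
$7/5$ & $k\in\{2,3\}$ & $\Omega(n^2/\log^2n)$ & Theorem~\ref{thm:lb53}\\
$5/3$ & $4\le k\le n/20$ & $\Omega(n^2/\log^2n)$ & Theorem~\ref{thm:lb53}\\
$2$ & fixed $k\ge4$ & $\Omega(n^{2-1/(\lfloor k/2\rfloor-1)}/\log n)$ & Theorem~\ref{thm:lb2}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{The $k$-Center Problem}
Let $G=(V,E)$ be a connected, undirected, unweighted graph on $n>k$ nodes. We write $B(v,r)$ for the set of nodes within distance $r$ of $v$, and add a subscript to $B$ or $\dist$ when distances are measured in another graph. The \emph{cost} of $S\subseteq V$ is $\max_{v\in V}\dist(v,S)$, and $\opt\ge1$ is the least cost of a set of at most $k$ nodes. An $\alpha$-approximation is a set of at most $k$ nodes of cost at most $\alpha\cdot\opt$.

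A ball of radius $r$ contains at most $2r+1$ nodes of any shortest path, so
\begin{equation}\label{eq:diam}
D+1\le k(2\,\opt+1).
\end{equation}
We write $[N]=\{0,\dots,N-1\}$, and logarithms are binary. Asymptotic notation may hide a dependence on parameters that are declared fixed.

\subsection{Computational Models}
We use the models of~\cite{BP24}; see also~\cite{Peleg00}. Nodes have distinct identifiers in $\{1,\dots,n\}$, and each starts out knowing $n$, $k$, its identifier and those of its neighbors. In one synchronous round a node may send a message over each incident edge. Messages are arbitrary in the \local model and have $O(\log n)$ bits in the \cgst model. At the end, each node declares whether it is a center. A randomized algorithm may use shared randomness, and has to meet both the bound on the number of centers and the ratio with probability at least $2/3$.

To \emph{publish} information is to make it known to all nodes. In the \cgst model, $m$ messages can be published in $O(m+D)$ rounds by pipelining on a BFS tree. Objects that depend only on published information are computed by all nodes with the same tie-breaking rule, at no cost. All nodes can learn their distances to all other nodes deterministically in $O(n)$ rounds~\cite{HW12}.

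We also use the scheduling theorem of Leighton, Maggs and Rao~\cite{LMR94}. Suppose that packets are to follow given simple paths of length at most $d$, and that at most $c$ packets use any edge. Then there is a schedule of $O(c+d)$ steps that delivers all of them, with at most one packet per edge in each step.

\subsection{Communication Complexity}
Alice holds $x\in\{0,1\}^{N\times N}$ and Bob holds $y\in\{0,1\}^{N\times N}$. The inputs \emph{intersect} if $x_{ij}=y_{ij}=1$ for some $i,j$. Deciding this with probability $2/3$ takes $\Omega(N^2)$ bits, even with shared randomness~\cite{KN97}. We use the standard simulation argument in the following form.

\begin{lemma}\label{lem:cc}
Let $r<r'$ be fixed positive integers, and let $G_{x,y}$ be connected graphs on a common set of $n$ nodes, divided between Alice and Bob. Suppose that $x$ affects only edges among Alice's nodes, that $y$ affects only edges among Bob's nodes, and that at most $c$ edges join the two sides. Suppose also that $\opt\le r$ if the inputs intersect and $\opt\ge r'$ otherwise. Then every $\tau$-round randomized \cgst algorithm with ratio $\alpha<r'/r$ satisfies $\tau+r'=\Omega(N^2/(c\log n))$.
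\end{lemma}
\begin{proof}
The players simulate the algorithm and then $r'-1$ rounds of flooding from the centers, at a cost of $O(c\log n)$ bits per round. They tell each other whether all their nodes were reached. If the algorithm succeeded, all nodes are reached exactly when the inputs intersect.
\end{proof}

\subsection{Related Work}

\subsubsection{$k$-Center in Other Models}
The greedy $2$-approximation implemented in~\cite{BP24} is due to Gonzalez~\cite{Gon85}. Bandyapadhyay et al.~\cite{BIPP22} give a $(2+\epsilon)$-approximation in the $k$-machine model. Jin, Kirkpatrick, Vassilevska Williams and Wein~\cite{JKVW25} study centralized algorithms with ratio below $2$ and a small additive error in unweighted graphs. Their conditional lower bounds, one of which has a gap of $5/3$, are reductions from set cover, as is our construction in Section~\ref{sec:lb53}. Their graphs replace each incidence between a set and an element by a path. We cannot do so, since we have to fit $\Theta(n^2)$ incidences into $n$ nodes.

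\subsubsection{Related Problems in the \cgst Model}
\paragraph{Domination and distances.}
Bachrach et al.~\cite{BCDELP19} prove that deciding the existence of a dominating set of a certain size $k=\Theta(\log n)$ takes $\Omega(n^2/\log^2n)$ rounds. For that value of $k$, the same bound follows for \kc with any ratio below $2$. Our Theorem~\ref{thm:lb2} builds on their idea of spelling out an index with the nodes of a dominating set. Our encodings of indices by binary digits are forms of the bit gadget of Abboud et al.~\cite{ACKP21}, which also underlies the lower bound of~\cite{BP24}. For approximating the radius, see~\cite{ACKP21,ACDEV20}.

\paragraph{Subgraph detection.}
Fischer, Gonen, Kuhn and Oshman~\cite{FGKO18} prove lower bounds of the form $n^{2-\Theta(1/k)}$ for detecting fixed subgraphs. We borrow from them the idea of encoding an index with constantly many nodes, at the price of a cut of polynomial size. Eden et al.~\cite{EFFKO19} obtain upper bounds of this form for subgraph detection by gathering edges inside well-connected clusters. Our algorithms share this broad plan, with edge connectivity in place of expansion. Edge connectivity has also been used to speed up broadcast~\cite{CCDGL24}.

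\section{The $k$-Center Problem in the \local Model}\label{sec:local}
We first note that the two algorithms of~\cite{BP24} together reach every ratio above $2k$ in constant time, even with short messages.

\begin{lemma}[essentially \cite{BP24}]\label{lem:const}
For fixed $k$ and fixed $\alpha>2k$, there is a deterministic $O(1)$-round $\alpha$-approximation in the \cgst model.
\end{lemma}
\begin{proof}
Choose a constant $h\ge k$ such that $2ke/(e+1-k)\le\alpha$ for all $e>h$. Node $1$ checks by a truncated BFS whether its eccentricity $e$ is at most $h$. If so, then $D\le2h$, and it starts the $O(kD)$-round $2$-approximation. Otherwise it becomes the only center. The cost is then $e$, while $\opt\ge(e+1-k)/(2k)$ by~\eqref{eq:diam}.
\end{proof}

The next theorem shows that $2k$ cannot be lowered. It covers bi-criteria algorithms, which open up to $b\ge k$ centers and are compared with the best solution that uses $k$.

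\begin{theorem}\label{thm:local}
Let $b\ge k\ge1$ be integers, and let $L=\lfloor (n-1)/(2b+1)\rfloor\ge1$. Suppose that a $t$-round randomized \local algorithm outputs, on every $n$-node tree and with probability at least $2/3$, at most $b$ centers of cost at most $\alpha\cdot\opt$. Then
\[
\alpha\ \ge\ 2k\cdot\frac{L-t}{L+2k}.
\]
In particular, $\alpha\le(1-\epsilon)2k$ implies $t\ge\epsilon L-2k$, which is $\Omega(n)$ for fixed $b$, $k$ and $\epsilon>0$.
\end{theorem}
\begin{proof}
We may assume $t<L$. Let $G$ consist of a node $v_0$ and $2b+1$ paths of $L$ nodes, called legs, each joined to $v_0$ by one end. Any remaining nodes are leaves attached to $v_0$. A successful run leaves at least $b+1$ legs without a center. Hence some leg $v_1,\dots,v_L$, numbered away from $v_0$, has no center with probability at least $\frac23\cdot\frac{b+1}{2b+1}>\frac13$.

Form $G'$ by keeping $v_0$, this leg and all identifiers, and turning every other node into a leaf attached to $v_0$. For $i>t$, the nodes within distance $t$ of $v_i$ all belong to the leg, and their initial knowledge is the same in $G$ and $G'$. So the outputs of $v_{t+1},\dots,v_L$ have the same joint distribution in both trees. With probability more than $1/3$, none of these nodes is a center in $G'$. Some successful run on $G'$ therefore has cost at least $L-t$.

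Let $\rho=\lceil(L+1)/(2k)\rceil\le(L+2k)/(2k)$. The nodes $v_{\min\{L,(2j-1)\rho-1\}}$, for $j=1,\dots,k$, cover $G'$ within distance $\rho$. Thus $\alpha\ge(L-t)/\rho$, which gives the claim.
\end{proof}

\section{A $5/3$-Approximation in the \cgst Model}\label{sec:alg}
In this section $k\ge2$ is fixed, and $\lambda$ is an integer between $1$ and $n$ that we choose at the end. Algorithm~\ref{alg:main} computes a solution of cost at most $\opt+2$. For $r\in\{1,2\}$, it also finds a solution of cost at most $2r-1$ whenever $\opt\le r$. The following subsections define its terms and explain its steps.

\begin{algorithm}[ht]
\caption{A $5/3$-approximation in the \cgst model}\label{alg:main}
\begin{algorithmic}[1]
\State Compute all distances
\State Publish an additive spanner and solve \kc on it
\State Publish a certificate $H$ for the cuts of fewer than $\lambda$ edges
\For{$r=1,2$}
 \State Select at most $4k$ terminals; if this reveals that $\opt>r$, skip this value of $r$
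 \State Build the split tree and publish the balls of radius $2r-1$ around its cut nodes
 \State Each node sends its ball of radius $2r-1$ to its leader
 \State Each terminal searches for a solution among the balls it knows
 \State Fill in the tables $F_R$ from the leaves of the split tree to the root
\EndFor
\State Output the cheapest solution found
\end{algorithmic}
\end{algorithm}

\subsection{Spanners and Small Cuts}
We begin with a direct implementation of the additive spanner of Aingworth et al.~\cite{ACIM99}.

\begin{lemma}\label{lem:spanner}
At most $k$ centers of cost at most $\opt+2$ can be found deterministically in $O(n^{3/2})$ rounds.
\end{lemma}
\begin{proof}
Initially no node is marked. While some node has at least $\sqrt n$ unmarked neighbors, the smallest such node marks its neighbors, and a BFS tree rooted at it is published. There are at most $\sqrt n$ iterations of $O(n)$ rounds each. Then every node publishes its edges to unmarked neighbors, at most $n^{3/2}$ edges in total.

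A shortest $u$--$v$ path with no marked node is published entirely. If the path has a marked node, then $\dist(u,z)+\dist(z,v)\le\dist(u,v)+2$ for one of the roots $z$. So distances in the published subgraph exceed those in $G$ by at most $2$, and an optimal solution for this subgraph is as required.
\end{proof}

Next we use sparse connectivity certificates~\cite{NI92,Thu97}. Let $H$ be the union of $\lambda$ forests, each a maximal spanning forest of the graph left after deleting the edges of the previous ones. Then $H$ is connected. An edge outside $H$ has its ends connected in each of the forests, which gives the following property.
\begin{equation}\label{eq:cert}
\text{If fewer than $\lambda$ edges of $H$ leave $X\subseteq V$, then all edges of $G$ leaving $X$ are in $H$.}
\end{equation}
Call two nodes equivalent if no cut of $H$ with fewer than $\lambda$ edges separates them. We refer to the equivalence classes simply as \emph{classes}, and to the smallest node of a class as the \emph{leader} of its members.

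\begin{lemma}\label{lem:route}
The graph $H$ can be computed and published in $O(n\lambda)$ rounds. Afterwards, all nodes can simultaneously send $n$ bits each to their leaders in $O(n^2/(\lambda\log n)+n)$ rounds. Both steps are deterministic.
\end{lemma}
\begin{proof}
Each forest takes $O(n)$ rounds: in every component of the remaining graph, find the smallest node by flooding and grow a BFS tree from it. The forests have fewer than $n\lambda$ edges in total.

By Menger's theorem, every non-leader has $\lambda$ edge-disjoint simple paths to its leader in $H$. It cuts its data into $O(n/\log n)$ packets and spreads them evenly over these paths. An edge then carries $O(n/(\lambda\log n)+1)$ packets of each node, and all paths are shorter than $n$. The paths depend only on $H$, so all nodes can compute the same schedule from~\cite{LMR94} and follow it.
\end{proof}

Let $T$ be a nonempty set of leaders, called \emph{terminals}. The \emph{split tree} of $T$ is a binary tree of subsets of $V$, called \emph{regions}, with root $V$. A region with one terminal is a leaf. For a region $R$ with several terminals, consider the sets $X\subseteq V$ that contain some but not all terminals of $R$, and choose one that minimizes the number $\mu_R$ of edges of $H$ leaving $X$. The children of $R$ are $R\cap X$ and $R\setminus X$. Let $W_R$ be the set of ends of these $\mu_R$ edges, which we call \emph{cut nodes}. The cut is taken in all of $H$, so $W_R$ need not be contained in $R$.

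\begin{lemma}\label{lem:split}
The leaves of the split tree partition $V$ into $|T|$ unions of classes. Each of the $|T|-1$ internal regions $R$ has the following properties.
\begin{enumerate}
\item[(a)] $1\le\mu_R<\lambda$ and $|W_R|\le2\mu_R$.
\item[(b)] At most $\mu_R$ edges of $G$ join the children of $R$. They lie in $H$ and have their ends in $W_R$.
\item[(c)] Any two terminals of $R$ are joined by $\mu_R$ edge-disjoint paths in $H$.
\item[(d)] $\mu_{R'}\le\mu_R$ for every ancestor $R'$ of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $H$ is connected and distinct leaders are not equivalent, (a) holds. In particular, no class is ever split. Part (b) follows from~\eqref{eq:cert}, and (c) from minimality and Menger's theorem. The set chosen for $R$ was also available for $R'$, which gives (d).
\end{proof}

\subsection{Reducing the Number of Terminals}
There may be as many as $n$ classes. We show that all but $4k$ of them can be replaced by published information. Given $T$, call a node \emph{active} if its leader is in $T$.

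\begin{lemma}\label{lem:few}
Let $r\in\{1,2\}$. In $O(n\lambda\log n)$ rounds, the nodes can deterministically either establish that $\opt>r$, or publish a nonempty set $T$ of at most $4k$ leaders and a spanning subgraph $H'$ of $G$ with the following property. For every node $c$ there is a node $z\in B(c,r-1)$ such that $z$ is active or $B(c,r)\subseteq B_{H'}(z,2r-1)$.
\end{lemma}
\begin{proof}
Start with $H'=H$ and with all leaders in $T$. While $|T|>4k$, perform the following iteration on the leaves of the split tree of the current set $T$.

Let $\partial P$ be the set of nodes of a leaf $P$ that have a neighbor outside $P$. Call $P$ \emph{thin} if at most $4\lambda$ edges leave it, and \emph{deep} if it contains $B(v,r)$ for some $v$. By Lemma~\ref{lem:split}(b), the sets $\partial P$ and the thin leaves are known to all. The deep leaves are found by publishing one bit per node. A solution of cost at most $r$ has a center in every deep leaf, so if there are more than $k$ deep leaves, we stop and report $\opt>r$.

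Otherwise, we \emph{retire} every leaf $P$ that is thin and not deep. This means that we remove its terminal from $T$, and that for each $z\in\partial P$ we publish a BFS tree of the component of $z$ in $G[P]$, rooted at $z$, and add it to $H'$. The leaves are disjoint and $|\partial P|\le4\lambda$, so building and publishing all these trees takes $O(n\lambda)$ rounds.

Fewer than $\lambda|T|$ edges join distinct leaves, so fewer than $|T|/2$ leaves are not thin. Hence fewer than $|T|/2+k<3|T|/4$ terminals survive an iteration, and there are $O(\log n)$ iterations. If $T$ is empty at the end, we put node $1$ back into it.

It remains to prove the property. We use three facts.
\begin{itemize}
\item Every inactive node belongs to a set that was retired in some iteration.
\item If $P$ was retired, each of its nodes is within distance $r-1$ of $\partial P$, as $P$ is not deep.
\item If $P$ was retired, then $H'$ contains every edge incident with $\partial P$. Indeed, such an edge either leaves $P$ or lies in one of the BFS trees.
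\end{itemize}
Fix $c$. We may assume that $B(c,r-1)$ has no active node. If $r=1$, then $c\in\partial P$ for a retired set $P$, and $z=c$ works. For $r=2$ there are two cases.

Suppose that $c\in P\setminus\partial P$ for some retired $P$. Then $B(c,1)\subseteq P$, and $c$ has a neighbor $z\in\partial P$. Let $v\in B(c,2)$. If $v\in P$, then $\dist_{G[P]}(z,v)\le3$, and the BFS tree of $z$ preserves this distance. If $v\notin P$, then $v$ is joined by an edge of $H$ to a neighbor of $c$, and the BFS tree of $z$ reaches that neighbor within two steps. Either way, $\dist_{H'}(z,v)\le3$.

Otherwise, $c\in\partial P$ for every retired $P$ that contains $c$. We take $z=c$. All edges at $c$ lie in $H'$. Consider a path $c,w,v$. As $w$ is inactive, it lies in a retired set $P$. If $w\in\partial P$, both edges of the path lie in $H'$. If not, then $c,v\in P$, so $c\in\partial P$, and the BFS tree of $c$ in $G[P]$ gives $\dist_{H'}(c,v)\le2$.
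\end{proof}

\subsection{Combining Partial Solutions}

\begin{lemma}\label{lem:small}
For $r\in\{1,2\}$, there is a deterministic procedure that finds at most $k$ centers of cost at most $2r-1$ whenever $\opt\le r$, and always stops within
\[
O\left(\frac{n^2}{\lambda\log n}+\frac{\lambda^{k-3}}{\log n}+n\lambda\log n\right)\ \text{rounds.}
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:few}, and take the split tree of the resulting set $T$. Let $W$ be the union of all sets $W_R$, so $|W|\le8k\lambda$. For $S\subseteq V$, write $U(S)=\bigcup_{z\in S}B(z,2r-1)$. Publish the balls $B(z,2r-1)$ for $z\in W$, in $O(n\lambda)$ rounds. Also let every node $z$ send $B(z,2r-1)$ to its leader as an $n$-bit vector, using Lemma~\ref{lem:route}.

Define $K(z)=B(z,2r-1)$ if $z$ is active, and $K(z)=B_{H'}(z,2r-1)$ otherwise. Put $K(Z)=\bigcup_{z\in Z}K(z)$, and note that $K(Z)\subseteq U(Z)$. A leaf is a union of classes and has one terminal, so this terminal knows $K(z)$ for every $z$ in the leaf. We now run two searches.

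\emph{The first search.} The terminal of each leaf $R$ looks locally for $S\subseteq W$ and $Z\subseteq R$ with $|S|+|Z|\le k$ and $U(S)\cup K(Z)=V$. If it finds them, it publishes the solution $S\cup Z$.

\emph{The second search.} Let $A_R$ be the union of $W_{R'}$ over the proper ancestors $R'$ of a region $R$. The table $F_R$ has an entry for each $S\subseteq A_R$ with $|S|\le k-2$. For a leaf $R$,
\[
F_R(S)=\min\{|Z| : Z\subseteq R,\ R\subseteq U(S)\cup K(Z)\}.
\]
For a region $R$ with children $R_1$ and $R_2$,
\[
F_R(S)=\min\bigl\{|S'|+F_{R_1}(S\cup S')+F_{R_2}(S\cup S') : S'\subseteq W_R,\ |S\cup S'|\le k-2\bigr\}.
\]
Values above $k$ are replaced by $\infty$. By induction, a finite entry $F_R(S)$ yields a set $Z$ of at most $F_R(S)$ nodes with $R\subseteq U(S\cup Z)$. So if $F_V(\emptyset)\le k$, we obtain a solution of cost at most $2r-1$.

\emph{One of the searches succeeds.} Let $S^*$ be a set of at most $k$ centers of cost at most $r$. Assign each $c\in S^*$ to the lowest region $R$ that contains $B(c,r)$, and choose a substitute $z_c$ as follows.
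\begin{itemize}
\item If $R$ is a leaf, take $z_c$ from Lemma~\ref{lem:few}. Then $z_c\in R$ and $B(c,r)\subseteq K(z_c)$.
\item If $R$ is internal, then $B(c,r)$ meets both children. So some path from $c$ of length at most $r$, which necessarily stays in $R$, uses an edge between the children. Let $z_c$ be the end of this edge that comes first. Then $z_c\in W_R$ and $\dist(c,z_c)\le r-1$, so $B(c,r)\subseteq B(z_c,2r-1)$.
\end{itemize}
If at most one center is assigned to a leaf, the substitutes show that the first search succeeds.

Otherwise, at most $k-2$ centers are assigned to internal regions. Let $S_R$ be the set of substitutes of the centers assigned to proper ancestors of $R$. We claim that $F_R(S_R)$ is at most the number of centers assigned to $R$ or its descendants. If $R$ is a leaf, then every $c\in S^*$ whose ball $B(c,r)$ meets $R$ is assigned to $R$ or to an ancestor of $R$. So the substitutes of the centers assigned to $R$ form a valid choice of $Z$. If $R$ is internal, we take the substitutes of the centers assigned to $R$ as $S'$, and apply induction to the children. At the root, the claim gives $F_V(\emptyset)\le k$.

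\emph{The time for the second search.} The table $F_R$ is computed by the smallest terminal of $R$. For a leaf, this needs no communication. For a child $R_i$ of an internal region $R$, Lemma~\ref{lem:split}(a,d) gives $|A_{R_i}|\le8k\mu_R$. So $F_{R_i}$ has $O(\mu_R^{k-2})$ entries of $O(1)$ bits each, listed in an order known to all. It has to travel between two terminals of $R$, and by Lemma~\ref{lem:split}(c) we can pipeline it over $\mu_R$ edge-disjoint paths. This takes
\[
O\left(\frac{\mu_R^{k-2}}{\mu_R\log n}+n\right)=O\left(\frac{\lambda^{k-3}}{\log n}+n\right)
\]
rounds, and there are $O(k)$ tables. The solution is recovered from the root downwards by publishing the minimizing sets $S'$ and $Z$, in $O(n)$ further rounds.
\end{proof}

Choosing $\lambda$ to balance the first two terms gives the result of this section.

\begin{theorem}\label{thm:alg53}
For every fixed $k\ge7$, there is a deterministic $5/3$-approximation algorithm for \kc in the \cgst model that takes $O(n^{2-2/(k-2)}/\log n)$ rounds. For $2\le k\le6$, there is one that takes $O(n^{3/2}\log n)$ rounds.
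\end{theorem}
\begin{proof}
Run Lemma~\ref{lem:spanner}, and Lemma~\ref{lem:small} for $r=1,2$. Evaluate the $O(1)$ solutions found by BFS, and output the cheapest. Its cost is $1$ if $\opt=1$, at most $3$ if $\opt=2$, and at most $\opt+2\le\frac53\opt$ if $\opt\ge3$.

For $k\ge7$, take $\lambda=\lceil n^{2/(k-2)}\rceil$. The first two terms in Lemma~\ref{lem:small} are then $O(n^{2-2/(k-2)}/\log n)$. This exponent is at least $8/5$, so the remaining terms, $O(n^{7/5}\log n)$ and $O(n^{3/2})$, are smaller. For $k\le6$, take $\lambda=\lceil\sqrt n\,\rceil$.
\end{proof}

\section{Lower Bounds in the \cgst Model}\label{sec:lb}
In this section $n$ is sufficiently large, $k$ may depend on $n$, and the hidden constants do not depend on $k$.

\subsection{Ratios Below $5/3$}\label{sec:lb53}
We first turn disjointness into a set cover instance in which each set belongs to one of the players. We then turn this instance into a graph whose optimal cost is either at most $r$ or at least $r+2$.

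Let $r\ge3$. A \emph{$(\kappa,r)$-gadget} for inputs $x,y$ consists of such a set system and a graph $\Gamma$. The graph has distinct nodes $p_\sigma$ for the sets $\sigma$, called \emph{ports}, and $u_e$ for the elements $e$. We require the following.
\begin{enumerate}
\item[(G1)] There is a cover by at most $\kappa$ sets if and only if $x$ and $y$ intersect. Every cover uses sets of both players.
\item[(G2)] $\dist_\Gamma(p_\sigma,u_e)=r-1$ if $e\in\sigma$, and $\dist_\Gamma(p_\sigma,u_e)\ge r+1$ otherwise.
\item[(G3)] For every cover, each node of $\Gamma$ is within distance $r-1$ of the port of a set in the cover.
\end{enumerate}

Given a gadget and $k\ge\kappa$, build $G_{x,y}$ as follows. Take $\kappa+1$ disjoint copies of $\Gamma$. For each set $\sigma$, add a \emph{selector} $v_\sigma$, adjacent to all copies of $p_\sigma$ and to a new node $q_\sigma$. The nodes $q_\sigma$ of Alice's sets form a clique $Q_A$, those of Bob's sets form a clique $Q_B$, and one fixed edge joins the two cliques. Add $k-\kappa$ \emph{tails}, which are paths of $2r+1$ nodes, each joined by one end to a fixed node of $Q_A$. Finally, enlarge the clique $Q_A$ with new nodes until the graph has $n$ nodes.

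\begin{lemma}\label{lem:gap}
If $x$ and $y$ intersect, then $\opt(G_{x,y})\le r$. Otherwise, $\opt(G_{x,y})\ge r+2$.
\end{lemma}
\begin{proof}
Given a cover by at most $\kappa$ sets, open their selectors and the middle node of every tail. All tail nodes are within distance $r$ of a center, and by (G3) so are all copies of $\Gamma$. The cover uses sets of both players, so $Q_A\cup Q_B$ is within distance $2$ and all selectors are within distance $3\le r$.

Conversely, consider at most $k$ centers of cost at most $r+1$. The far end of a tail is at distance $2r+1$ from the rest of the graph, so every tail contains a center. Thus at most $\kappa$ centers lie outside the tails, and some copy of $\Gamma$ contains no center.

For an element $e$, take a path of length at most $r+1$ from a center $c$ to the node $u_e$ of this copy. It enters the copy for the last time along an edge $v_\sigma p_\sigma$, so
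\[
\dist(c,v_\sigma)+1+\dist_\Gamma(p_\sigma,u_e)\le r+1.
\]
By (G2), $e\in\sigma$ and $\dist(c,v_\sigma)\le1$. Hence the sets $\sigma$ for which $B(v_\sigma,1)$ contains a center form a cover. These balls are pairwise disjoint and avoid the tails, so the cover has at most $\kappa$ sets. By (G1), the inputs intersect.
\end{proof}

We now construct two gadgets. Let $N\ge2$, $m=\lceil\log N\rceil$ and $\Sigma=[m]\times\{0,1\}$. For $i\in[N]$, let $C_i\subseteq\Sigma$ consist of the pairs $(g,\text{bit $g$ of $i$})$. Then $C_i\subseteq C_j$ only if $i=j$, and every member of $\Sigma$ lies in some $C_i$.

\paragraph{A $(4,3)$-gadget.}
Let $\Sigma'$ be a disjoint copy of $\Sigma$, with corresponding subsets $C'_j$. The universe consists of $\Sigma$, $\Sigma'$, elements $e_j,f_j$ for $j\in[N]$, and four elements $\star_1,\dots,\star_4$. For $i,j\in[N]$, Alice has the sets $a_i,a'_j$ and Bob has the sets $b_i,b'_j$, where
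\begin{align*}
a_i&=\{\star_1\}\cup C_i\cup\{e_l: x_{il}=1\}, & a'_j&=\{\star_2\}\cup C'_j\cup\{e_l:l\ne j\},\\
b_i&=\{\star_3\}\cup(\Sigma\setminus C_i)\cup\{f_l:y_{il}=1\}, & b'_j&=\{\star_4\}\cup(\Sigma'\setminus C'_j)\cup\{f_l:l\ne j\}.
\end{align*}
Because of the stars, every cover uses a set of each of the four kinds. Four sets $a_i,a'_j,b_{i'},b'_{j'}$ cover $\Sigma\cup\Sigma'$ exactly when $i=i'$ and $j=j'$. They then cover everything except possibly $e_j$ and $f_j$, and they cover these exactly when $x_{ij}=y_{ij}=1$. This proves (G1).

Besides the ports, $\Gamma$ has a triangle $u_e,w^A_e,w^B_e$ for each element $e$. Whenever $e\in\sigma$, we join $p_\sigma$ to $w^A_e$ if $\sigma$ is Alice's, and to $w^B_e$ if it is Bob's. Then $\dist_\Gamma(p_\sigma,u_e)=2$ for $e\in\sigma$. The ball $B_\Gamma(p_\sigma,2)$ contains only ports and nodes of the triangles of elements of $\sigma$. So for $e\notin\sigma$, both neighbors of $u_e$ are at distance at least $3$ from $p_\sigma$, which proves (G2). The ports of a cover reach all triangles within two steps. They also reach all ports within two steps, through the triangles of the stars. This proves (G3).

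Each player holds the ports of his or her sets. Alice holds the triangles of $\star_1,\star_2$ and the $e_j$, and Bob holds those of $\star_3,\star_4$ and the $f_j$. For $e\in\Sigma\cup\Sigma'$, Bob holds $w^B_e$ and Alice holds the other two nodes. Only $8m$ edges cross, and $\Gamma$ has $10N+O(\log N)$ nodes.

\paragraph{A $(2,5)$-gadget.}
The universe consists of $\star_1,\star_2$ and $e_j,f_j$ for $j\in[N]$. Alice has the sets $a_i$ and Bob has the sets $b_j$, where
\[
a_i=\{\star_1\}\cup\{e_l:x_{il}=1\}\cup\{f_l:l\ne i\},\qquad
b_j=\{\star_2\}\cup\{f_l:y_{lj}=1\}\cup\{e_l:l\ne j\}.
\]
Every cover uses both kinds of sets, and $a_i,b_j$ form a cover exactly when $x_{ij}=y_{ij}=1$. So (G1) holds.

The graph $\Gamma$ has layers $-1,0,\dots,4$, and all its edges join consecutive layers.
\begin{itemize}
\item Each set $\sigma$ has a path $p_\sigma,p'_\sigma,p''_\sigma$ in layers $0,1,2$. Each element $e$ has an edge $w_eu_e$, with $w_e$ in layer $3$ and $u_e$ in layer $4$.
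\item Each player has a hub in layer $-1$, adjacent to all ports of that player.
\item The node $p''_{a_i}$ is adjacent to $w_{\star_1}$ and to each $w_{e_l}$ with $x_{il}=1$. The node $p''_{b_j}$ is adjacent to $w_{\star_2}$ and to each $w_{f_l}$ with $y_{lj}=1$.
\item For each $h\in\Sigma$ there are edges $g^A_h\bar g^A_h$ and $g^B_h\bar g^B_h$, from layer $1$ to layer $2$. For each $l\in[N]$, if $h\in C_l$ we add the edges $p_{a_l}g^A_h$ and $p_{b_l}g^B_h$, and if $h\notin C_l$ we add the edges $\bar g^A_hw_{f_l}$ and $\bar g^B_hw_{e_l}$.
\end{itemize}
A path from $p_\sigma$ to $u_e$ has even length at least $4$, with equality only if it climbs one layer at each step. As $C_i\setminus C_l$ is nonempty exactly when $i\ne l$, such a climbing path exists exactly when $e\in\sigma$. This proves (G2). The ports of a cover reach both hubs and all ports within two steps, and hence reach layers $1$ and $2$ within four steps. They reach layers $3$ and $4$ along climbing paths. This proves (G3).

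Alice holds her hub, the paths of her sets, the nodes of the elements $\star_1$ and $e_l$, and all nodes $g^A_h$ and $\bar g^B_h$. Bob holds the rest. Only the $4m$ edges $g^A_h\bar g^A_h$ and $g^B_h\bar g^B_h$ cross, and $\Gamma$ has $10N+O(\log N)$ nodes.

\begin{theorem}\label{thm:lb53}
Suppose that $4\le k\le n/20$ and $\alpha<5/3$, or that $k\in\{2,3\}$ and $\alpha<7/5$. Then every randomized $\alpha$-approximation algorithm for \kc in the \cgst model takes $\Omega(n^2/\log^2n)$ rounds, even on graphs of constant diameter.
\end{theorem}
\begin{proof}
Let $N=\lfloor n/100\rfloor$. Use the $(4,3)$-gadget if $k\ge4$ and the $(2,5)$-gadget otherwise. Before $Q_A$ is enlarged, the graph has at most $58N+7k+O(\log N)\le n$ nodes. In both gadgets, every node is within distance $4$ of some port for all inputs. So $G_{x,y}$ is connected and has constant diameter.

Divide each copy of $\Gamma$ as described above. Alice also holds her selectors, $Q_A$ and the tails, and Bob holds his selectors and $Q_B$. Each input affects only edges on its owner's side, and $O(\log n)$ edges cross. The theorem follows from Lemmas~\ref{lem:gap} and~\ref{lem:cc}.
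\end{proof}

\subsection{Ratios Below $2$}
To reach every ratio below $2$, we separate cost $1$ from cost $2$. Each player spends $t$ centers on spelling an index with $t$ digits, and one more center on reading the index spelled by the other player. The resulting $2t+2$ centers mirror the $k-2$ cut nodes and two further centers in the proof of Lemma~\ref{lem:small}.

\begin{theorem}\label{thm:lb2}
Let $4\le k\le n/20$, $\alpha<2$ and $t=\min\{\lfloor k/2\rfloor-1,\lfloor\log(n/20)\rfloor\}$. Every randomized $\alpha$-approximation algorithm for \kc in the \cgst model takes $\Omega(n^{2-1/t}/(t\log n))$ rounds, even on graphs of constant diameter. For fixed even $k\ge4$, this is $\Omega(n^{2-2/(k-2)}/\log n)$.
\end{theorem}
\begin{proof}
Let $N=\lfloor n/20\rfloor$ and $s=\lceil N^{1/t}\rceil$. Since $N^{1/t}\ge2$, we have $s\ge2$ and $ts\le2tN^{1/t}\le2N$. For $i\in[N]$ and $g\in[t]$, let $i_g$ be digit $g$ of $i$ in base $s$. To \emph{guard} a clique is to add to it a new node, its guard, that has no neighbors outside the clique.

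Alice's side consists of the following.
\begin{itemize}
\item A guarded clique of selectors $a_j$, for $j\in[N]$.
\item For each $g\in[t]$, a guarded clique of digit nodes $d^A_{g,q}$, for $q\in[s]$.
\item Receivers $w^A_{g,q}$, for $g\in[t]$ and $q\in[s]$. The receiver $w^A_{g,q}$ is adjacent to each $a_j$ with $j_g\ne q$.
\item Clients $u^A_i$, for $i\in[N]$. The client $u^A_i$ is adjacent to each $d^A_{g,q}$ with $q\ne i_g$, and to each $a_j$ with $x_{ij}=1$.
\end{itemize}
Bob's side is symmetric. It has selectors $b_i$, digit nodes $d^B_{g,q}$, receivers $w^B_{g,q}$ and clients $u^B_j$, where $u^B_j$ is adjacent to $b_i$ when $y_{ij}=1$. The sides are joined by the $2ts$ edges $d^A_{g,q}w^B_{g,q}$ and $d^B_{g,q}w^A_{g,q}$.

On Alice's side, add the edge $a_0d^A_{0,0}$ and $k-2t-2$ new neighbors of $a_0$, each guarded as a one-node clique. There are now $k$ disjoint guarded cliques and at most $4N+4ts+2k\le n$ nodes. Add further guards to Alice's selector clique to reach $n$ nodes.

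Each selector is adjacent to a receiver for every $g$, and so is within distance $2$ of every digit clique of the other player. Every receiver and every client is adjacent to a digit node. Together with the edge $a_0d^A_{0,0}$, this shows that the graph is connected and has constant diameter.

Suppose that $x_{ij}=y_{ij}=1$. Choose $a_j$, $b_i$, all nodes $d^A_{g,i_g}$ and $d^B_{g,j_g}$, and one node of each additional clique. These $k$ nodes dominate all the cliques. The receiver $w^A_{g,q}$ is dominated by $a_j$ if $q\ne j_g$, and by $d^B_{g,j_g}$ otherwise. The client $u^A_l$ is dominated by a chosen digit node if $l\ne i$, and by $a_j$ otherwise. The same holds on Bob's side, so $\opt=1$.

Conversely, suppose that at most $k$ nodes dominate the graph. Because of the guards, there is exactly one in each guarded clique and none elsewhere. We may replace a chosen guard by a non-guard of its clique. Let $a_j$ and $b_i$ be the chosen selectors. For each $g$, the receiver $w^A_{g,j_g}$ is not adjacent to $a_j$, so $d^B_{g,j_g}$ is chosen. Likewise, $d^A_{g,i_g}$ is chosen. No chosen digit node is then adjacent to $u^A_i$ or $u^B_j$. These two clients must be dominated by $a_j$ and $b_i$, respectively, so $x_{ij}=y_{ij}=1$.

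Lemma~\ref{lem:cc}, with $r=1$, $r'=2$ and $c=2ts$, gives the bound $\Omega(N^2/(ts\log n))$, as claimed.
\end{proof}

\section{A $(1+\epsilon)$-Approximation in the \cgst Model}\label{sec:eps}
Publishing the adjacency matrix solves \kc exactly in $O(n^2/\log n)$ rounds. We now save another factor of $\log n$ for every fixed ratio above $1$, which matches Theorem~\ref{thm:lb53} for fixed $k$. The spanner again leaves only constant radii to consider. When $\lambda$ is a small multiple of $\log n$, we can afford to enumerate the distances from all nodes of a small cut to the centers.

\begin{lemma}\label{lem:exact}
For fixed positive integers $k$ and $r$, the nodes can deterministically find at most $k$ centers of cost at most $r$, or establish that $\opt>r$, in $O(n^2/\log^2n)$ rounds.
\end{lemma}
\begin{proof}
Compute $D$. By~\eqref{eq:diam}, we may stop unless $D<k(2r+1)=O(1)$. Apply Lemma~\ref{lem:route} with $\lambda=\lceil\log n/(4\log(r+1))\rceil$, and let each node send its adjacency vector to its leader. This takes $O(n^2/\log^2n)$ rounds.

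A labeling of nodes by $\{0,\dots,r\}$ is \emph{good at $v$} if $v$ has label $0$ or has a neighbor with a smaller label. The zeros of a labeling that is good everywhere have cost at most $r$. Conversely, the distances from a set of cost at most $r$ form such a labeling. So it suffices to minimize the number of zeros.

Take a Gomory--Hu tree of $H$~\cite{GH61}. This is a tree on $V$ in which deleting any edge $uv$ leaves the two sides of a minimum $u$--$v$ cut of $H$. Contract the tree edges whose cuts have at least $\lambda$ edges. The ends of a contracted edge are equivalent, and nodes on opposite sides of any other tree edge are not. So the result is a tree on the classes, which we root arbitrarily.

For a class $C$, let $V_C$ be the union of the classes in its subtree, and let $X_C$ consist of both ends of every edge of $G$ leaving $V_C$. By~\eqref{eq:cert}, $X_C$ is known to all and $|X_C|\le2(\lambda-1)$, so $X_C$ has at most $\sqrt n$ labelings. For each such labeling $\varphi$, consider its extensions to $V_C\cup X_C$ that are good at all nodes of $V_C$. Let $M_C(\varphi)$ be the least number of zeros in $V_C$ of such an extension, or $\infty$ if there is none.

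Let $C_1,\dots,C_p$ be the children of $C$, and put $Y=C\cup X_C\cup X_{C_1}\cup\dots\cup X_{C_p}$. Then $Y\subseteq V_C\cup X_C$, and $Y$ contains all neighbors of $C$. A node of $Y\cap V_{C_i}$ has an edge leaving $V_{C_i}$, so it lies in $X_{C_i}$. Hence, once $Y$ is labeled, the sets $V_{C_i}$ can be completed independently, and
\[
M_C(\varphi)=\min_\psi\Bigl(|\{v\in C:\psi(v)=0\}|+\sum_{i=1}^pM_{C_i}(\psi|_{X_{C_i}})\Bigr),
\]
where $\psi$ ranges over the extensions of $\varphi$ to $Y$ that are good at all nodes of $C$.

The leader of $C$ knows all edges incident with $C$, so it can compute $M_C$ from the tables of the children. We publish the tables one at a time, children before parents, in $O(n(\sqrt n+D))=O(n^{3/2})$ rounds. The single entry at the root is the least number of centers of cost at most $r$. If it is at most $k$, we visit the classes from the root downwards. Each leader publishes the zeros in its class of a minimizing $\psi$, together with the entries of its children's tables that $\psi$ uses. This takes $O(n)$ rounds.
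\end{proof}

\begin{theorem}\label{thm:eps}
For every fixed $k$ and fixed $\epsilon>0$, there is a deterministic $(1+\epsilon)$-approximation algorithm for \kc in the \cgst model that takes $O(n^2/\log^2n)$ rounds.
\end{theorem}
\begin{proof}
Run Lemma~\ref{lem:spanner}, and Lemma~\ref{lem:exact} for every positive integer $r<2/\epsilon$. Output the cheapest solution. It is optimal if $\opt<2/\epsilon$, and otherwise its cost is at most $\opt+2\le(1+\epsilon)\opt$.
\end{proof}

\end{document}
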